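# A Short Proof of the Bias and Variance Formulas for Interpolated Multivariate Local Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cheng and Peng (2006) showed that quadratic interpolation of multivariate local linear estimates preserves the asymptotic conditional bias and multiplies the asymptotic conditional variance by an explicit factor. This paper gives a short, self-contained proof of their theorem. The setting is theirs: an i.i.d. design, a bounded and compactly supported second-order product kernel, and a fixed point at which the design density and error variance are positive and continuous and the regression function has continuous second derivatives. The interpolated estimator is treated as a single linear smoother, so that one law of large numbers yields both moments. The bias constant then follows from Lagrange's formula and the variance constant from Pythagoras' theorem. No covariances between estimates, induction on the dimension, or earlier asymptotic results are needed. The same argument covers their two other estimators.

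*AMS subject classification:* 62G08; 62G05; 62G20

*Keywords.* Equivalent kernel, Lagrange interpolation, local linear regression, nonparametric regression, variance reduction.

## 1 Introduction

Local linear fitting is a standard way to estimate a regression surface without a parametric model. It goes back to Stone (1977) and Cleveland (1979), and its theory for several covariates is due to Ruppert and Wand (1994). Its variance can be lowered by interpolating between estimates at neighbouring points. Kogure (1998) studied such interpolation for kernel density estimators. Cheng, Peng and Wu (2007) developed it for univariate local linear regression, and Cheng and Peng (2006) for several covariates. The subject of this paper is the proof of the main theorem of Cheng and Peng (2006).

Suppose that

$$Y_i=m(X_i)+\nu^{1/2}(X_i)\,\varepsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$

The $X_i\in\mathbb R^d$ are i.i.d. with density $f$. The $\varepsilon_i$ are i.i.d., have mean zero and variance one, and are independent of $\mathbb X=(X_1,\dots,X_n)$. For a univariate kernel $K$, a bandwidth $h>0$ and constants $b_1,\dots,b_d>0$, put

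$$K_d(u)=\prod_{j=1}^dK(u_j),\qquad B=\mathrm{diag}(b_1^2,\dots,b_d^2),\qquad H=hB^{1/2},\qquad p(u)=(1,u^T)^T .$$

The local linear estimator at $z$ is the intercept of the affine least squares fit with weights $K_d(Z_i)$, where $Z_i=H^{-1}(X_i-z)$. With $e=(1,0,\dots,0)^T$, it is

$$\widehat m(z)=e^T\Big\{\sum_{i=1}^n p(Z_i)p(Z_i)^TK_d(Z_i)\Big\}^{-1}\sum_{i=1}^n p(Z_i)K_d(Z_i)Y_i . \tag{1.2}$$

When the matrix is singular, set $\widehat m(z)=0$.

Let $\mu_2(K)=\int y^2K(y)\,dy$ and $R(K)=\int K^2$, and let $M_2(x)$ be the Hessian of $m$ at $x$. At an interior point, and under regularity conditions, Ruppert and Wand (1994) obtained

$$\mathrm E\{\widehat m(x)-m(x)\mid\mathbb X\}=\tfrac12h^2\mu_2(K)\,\mathrm{tr}\{BM_2(x)\}+o_p(h^2), \tag{1.3}$$

$$\mathrm{Var}\{\widehat m(x)\mid\mathbb X\}=\frac{\nu(x)}{nh^df(x)\prod_jb_j}\{R(K)^d+o_p(1)\}. \tag{1.4}$$

Cheng and Peng interpolate $3^d$ values of $\widehat m$. Their theorem says that (1.3) survives, while $R(K)^d$ in (1.4) is replaced by a product of factors no larger than $R(K)$. Their proof, the only one known to us, finds the means and pairwise covariances of the $3^d$ estimates and then combines them by induction on $d$.

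We combine the estimates first. The result is one linear smoother whose weights are uniformly close to a single product kernel $L$. Its bias is governed by the second moments of $L$ and its variance by $\int L^2$, and both can be evaluated in a few lines. Formulas (1.3) and (1.4) are not used; they come out as a special case.

Approximating local polynomial weights by an equivalent kernel is a standard device; see Ruppert and Wand (1994) and Fan and Gijbels (1996). For $d=1$, the integral $\int L^2$ already appears as the variance constant in Cheng, Peng and Wu (2007). What is offered here is a proof conducted through $L$ from the start, in every dimension.

Section 2 defines the estimators and states the results. Section 3 compares the hypotheses and the argument with earlier work. Section 4 contains the proofs.

## 2 Methodology

### 2.1 Method I – Interpolation on a Fixed Grid

Fix $\delta=(\delta_1,\dots,\delta_d)^T$ with positive entries. Take a rectangular grid with spacing $\delta_jb_jh$ in the $j$-th direction, and divide the region it covers into blocks, each spanned by $3^d$ grid points. If $x$ lies in the block with centre $c$, then $x_j=c_j+r_j\delta_jb_jh$ for some $r\in[-1,1]^d$. The grid points of that block are $x+Ht_k$, where

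$$t_k=\big((k_1-1-r_1)\delta_1,\dots,(k_d-1-r_d)\delta_d\big)^T,\qquad k\in\{0,1,2\}^d .$$

The Lagrange polynomials for the nodes $-1,0,1$ are

$$A_0(s)=s(s-1)/2,\qquad A_1(s)=1-s^2,\qquad A_2(s)=s(s+1)/2 .$$

The first estimator of Cheng and Peng (2006) is

$$\widetilde m(x;r,\delta)=\sum_{k\in\{0,1,2\}^d}a_k\,\widehat m(x+Ht_k),\qquad a_k=\prod_{j=1}^dA_{k_j}(r_j). \tag{2.1}$$

Since the grid changes with $h$, the vector $r$ generally depends on $n$, although $x$ is fixed.

We work under the following conditions.

**(A1)** $K$ is a bounded, compactly supported second-order kernel: $\int K=1$, $\int yK(y)\,dy=0$ and $0<\mu_2(K)<\infty$.

**(A2)** The functions $f$ and $\nu$ are positive and continuous at $x$, and as $y\to0$,
$$m(x+y)=m(x)+y^T\nabla m(x)+\tfrac12y^TM_2(x)y+o(|y|^2).$$
This expansion holds if the second-order derivatives of $m$ are continuous at $x$.

**(A3)** As $n\to\infty$, $h\to0$ and $nh^d\to\infty$.

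Define

$$\rho(y)=\int K(u)K(u+y)\,du,\qquad C(\tau)=\tfrac32\rho(0)-2\rho(\tau)+\tfrac12\rho(2\tau).$$

The function $\rho$ is even and $\rho(0)=R(K)$. The quantity $C(s,t)$ of Cheng and Peng equals $\rho(2st)$, so $C(\tau)$ is their constant. Their main theorem is the following.

**Theorem 1.** *Assume (A1)–(A3), and let $r=r_n$ be any nonrandom sequence in $[-1,1]^d$. Then, as $n\to\infty$,*

$$\mathrm E\{\widetilde m(x;r,\delta)-m(x)\mid\mathbb X\}=\tfrac12h^2\mu_2(K)\,\mathrm{tr}\{BM_2(x)\}+o_p(h^2), \tag{2.2}$$

$$\mathrm{Var}\{\widetilde m(x;r,\delta)\mid\mathbb X\}=\frac{\nu(x)}{nh^df(x)\prod_jb_j}\prod_{j=1}^d\big\{R(K)-r_j^2(1-r_j^2)C(\delta_j)\big\}+o_p\{(nh^d)^{-1}\}. \tag{2.3}$$

For $r=0$ the estimator is $\widehat m(x)$, and we recover (1.3) and (1.4).

### 2.2 Method II – Interpolation on a Moving Grid

On $[-1,1]$, the factor $r_j^2(1-r_j^2)$ attains its maximum $1/4$ at $r_j=\pm1/\sqrt2$. The second estimator of Cheng and Peng, $\widetilde m_r(x;\delta)$, is (2.1) with $r$ held at a point of $\{-1/\sqrt2,1/\sqrt2\}^d$, so that the grid moves with $x$. Their second theorem is thus a special case of Theorem 1.

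**Theorem 2.** *Under (A1)–(A3), for each $r\in\{-1/\sqrt2,1/\sqrt2\}^d$, the estimator $\widetilde m_r(x;\delta)$ satisfies (2.2), and it satisfies (2.3) with $j$-th factor $R(K)-C(\delta_j)/4$.*

Their third estimator, $\bar m(x;\delta)$, is the average of these $2^d$ estimators. Put

$$\begin{aligned}
D(\tau)=R(K)&-\tfrac14C(\tau)-\tfrac{3-2\sqrt2}{16}\rho\big((2+\sqrt2)\tau\big)-\tfrac{1-\sqrt2}{4}\rho\big((1+\sqrt2)\tau\big)-\tfrac18\rho\big(\sqrt2\,\tau\big)\\
&-\tfrac{1+\sqrt2}{4}\rho\big((\sqrt2-1)\tau\big)-\tfrac{3+2\sqrt2}{16}\rho\big((2-\sqrt2)\tau\big).
\end{aligned}$$

**Theorem 3.** *Under (A1)–(A3), the estimator $\bar m(x;\delta)$ satisfies (2.2), and it satisfies (2.3) with $j$-th factor $R(K)-C(\delta_j)/4-D(\delta_j)/2$.*

The proofs also determine the signs of the constants.

**Proposition 1.** *Under (A1), $C(\tau)>0$ and $D(\tau)>0$ for every $\tau>0$.*

## 3 Comparisons

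### 3.1 Hypotheses

Cheng and Peng (2006) assume that $f$ is continuously differentiable at $x$; continuity suffices here. They also assume that the $3^d$ grid points are interior, meaning that their kernel windows lie in the support of $f$. For large $n$ this follows from (A2) and (A3), because $f$ is positive near $x$.

The conventions $\int K=1$ and $\int yK(y)\,dy=0$ are not written out in their condition (A1). They are implicit in their use of (1.3) and (1.4), and neither can be omitted. Multiplying $K$ by a positive constant leaves the estimator unchanged but rescales $\mu_2(K)$ and $R(K)$. If $d=1$, $r=0$ and $K$ is the indicator of $[0,1]$, the equivalent kernel is $4-6u$ on $[0,1]$, and the variance constant is $4$ instead of $R(K)=1$.

As in their theorems, the moments are conditional on the design, and boundary points are not covered.

### 3.2 Arguments

For the bias, the original proof imports (1.3) at each grid point. It then cancels the first- and second-order Taylor terms by two inductions on $d$. Below, the interpolation identity (4.2) replaces both inductions, and nothing is imported.

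For the variance, the original proof expands three matrices block by block to find the covariance of two local linear estimates. It then sums the $9^d$ covariances by a nine-term identity and a third induction. Below, the variance is a single sum of squared weights, and the product over coordinates comes from Fubini's theorem. The factor $r_j^2(1-r_j^2)$ is forced by the fact that interpolation changes nothing at the nodes.

The univariate proof of Cheng, Peng and Wu (2007) also proceeds through separate means and pairwise covariances. It concerns unconditional moments of a regularized estimator, which we do not treat.

### 3.3 The Variance Constant

No novelty is claimed for the one-dimensional identity (4.5) below. It is stated after Theorem 1 of Cheng, Peng and Wu (2007). It is also the classical $L^2$ dissipation identity for the scheme of Lax and Wendroff (1960). A step of that scheme is a three-point quadratic interpolation, whose amplification factor has squared modulus $1-s^2(1-s^2)(1-\cos\theta)^2$.

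Cheng, Peng and Wu (2007, Propositions 1 and 2) showed that $C$ and $D$ are nonnegative for symmetric kernels. As we recall it, their argument also writes $C$ as the integral of a square. Proposition 1 above adds only strictness and the removal of symmetry.

## 4 Proofs

**Proof of Theorem 1.** Put

$$U_i=H^{-1}(X_i-x),\qquad N=nf(x)\det H=nh^df(x)\prod_jb_j,\qquad P_ng=\frac1N\sum_{i=1}^ng(U_i).$$

Then $N\to\infty$. The $a_k$ and $t_k$ are bounded uniformly in $r$. Hence one fixed cube $Q$ contains the supports of all the functions $K_d(\cdot-t_k)$. We use two elementary facts.

First, let $g$ be a nonrandom function, possibly depending on $n$, with $|g|\le O(1)\,1_Q$. Let $\widehat g$ be a random function with $|\widehat g-g|\le o_p(1)\,1_Q$. Then

$$P_n\widehat g=\int g+o_p(1). \tag{4.1}$$

Indeed, $U_1$ has density $(N/n)f(x+Hu)/f(x)$, and $f(x+Hu)/f(x)\to1$ uniformly on $Q$. So $P_ng$ has mean $\int g+o(1)$ and variance $O(1/N)$, and Chebyshev's inequality gives (4.1) for $\widehat g=g$. In particular $P_n1_Q=O_p(1)$, so $|P_n\widehat g-P_ng|\le o_p(1)P_n1_Q=o_p(1)$.

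Second,

$$\sum_ka_k\,q(t_k)=q(0)\quad\text{for every polynomial $q$ of degree at most two.} \tag{4.2}$$

For a monomial the sum factors over the coordinates. Each factor is evaluated by Lagrange's formula $\sum_{l=0}^2A_l(s)\phi(l-1)=\phi(s)$, with $\phi(y)=(y-s)^\gamma$ and $\gamma\in\{0,1,2\}$.

*The weights.* Let $S_k=P_n\{(pp^TK_d)(\cdot-t_k)\}$. By (4.1) and (A1),

$$S_k=\int pp^TK_d+o_p(1)=\mathrm{diag}\{1,\mu_2(K),\dots,\mu_2(K)\}+o_p(1).$$

We may therefore work on the event that all the $S_k$ are invertible, which is determined by $\mathbb X$ and has probability tending to one. Moreover $e^TS_k^{-1}=e^T+o_p(1)$. By (1.2) and (2.1),

$$\widetilde m(x;r,\delta)=\frac1N\sum_{i=1}^n\widehat L(U_i)Y_i,\qquad \widehat L(u)=\sum_ka_k\,e^TS_k^{-1}p(u-t_k)K_d(u-t_k).$$

Since $e^Tp=1$, it follows that

$$|\widehat L-L|\le o_p(1)\,1_Q,\qquad\text{where}\quad L(u)=\sum_ka_kK_d(u-t_k). \tag{4.3}$$

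*The bias.* Let $\ell(u)=m(x)+(Hu)^T\nabla m(x)$. Least squares reproduces affine functions, so with responses $\ell(U_i)$ the fit at $x+Ht_k$ returns $\ell(t_k)$. By (4.2), this gives the exact equality $P_n(\widehat L\ell)=\ell(0)=m(x)$. By (A2), uniformly on $Q$,

$$h^{-2}\{m(x+Hu)-\ell(u)\}\to q(u)=\tfrac12u^TB^{1/2}M_2(x)B^{1/2}u .$$

Hence (4.1) and (4.3) give

$$h^{-2}\,\mathrm E\{\widetilde m(x;r,\delta)-m(x)\mid\mathbb X\}=P_n\big[\widehat L\,h^{-2}\{m(x+H\,\cdot)-\ell\}\big]=\int Lq+o_p(1).$$

Applying (4.2) to $q(u+\cdot)$ and then using (A1), we find

$$\int Lq=\int K_d(u)\sum_ka_k\,q(u+t_k)\,du=\int K_d\,q=\tfrac12\mu_2(K)\,\mathrm{tr}\{BM_2(x)\}.$$

This proves (2.2).

*The variance.* Given $\mathbb X$, the $Y_i$ are independent with variances $\nu(X_i)$. So (4.1), (4.3) and the continuity of $\nu$ at $x$ give

$$N\,\mathrm{Var}\{\widetilde m(x;r,\delta)\mid\mathbb X\}=P_n\{\widehat L^2\,\nu(x+H\,\cdot)\}=\nu(x)\int L^2+o_p(1). \tag{4.4}$$

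The kernel $L$ is a product:

$$L(u)=\prod_{j=1}^dL_{r_j,\delta_j}(u_j),\qquad L_{s,\tau}(y)=\sum_{l=0}^2A_l(s)K\{y-(l-1-s)\tau\}.$$

By Fubini's theorem, (2.3) follows once we show that

$$\|L_{s,\tau}\|^2=R(K)-s^2(1-s^2)C(\tau), \tag{4.5}$$

where $\|\cdot\|$ is the norm of $L^2(\mathbb R)$.

With $K_\pm(y)=K(y\mp\tau)$, the function $L_{s,\tau}$ is a translate of

$$K+sF+s^2G,\qquad F=\tfrac12(K_+-K_-),\qquad G=\tfrac12(K_++K_-)-K .$$

Translation invariance gives $\langle K_+,K\rangle=\langle K_-,K\rangle$ and $\|K_+\|=\|K_-\|$. Thus $F$ is orthogonal to $K$ and to $G$, and

$$\|L_{s,\tau}\|^2=\|K+s^2G\|^2+s^2\|F\|^2 .$$

This is a quadratic polynomial in $s^2$ with leading coefficient $\|G\|^2$. It equals $R(K)$ at $s=0$ and at $s=1$, where $L_{s,\tau}=K$. It is therefore $R(K)-s^2(1-s^2)\|G\|^2$. Finally,

$$\|G\|^2=\tfrac32\rho(0)-2\rho(\tau)+\tfrac12\rho(2\tau)=C(\tau), \tag{4.6}$$

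which proves (4.5). ∎

**Proof of Theorem 3.** The bias formula is the average of (2.2) over the $2^d$ values of $r$. Averaging (4.3) in the same way shows that (4.4) holds for $\bar m(x;\delta)$, with $L$ replaced by

$$\prod_{j=1}^d\tfrac12(L_{s,\delta_j}+L_{-s,\delta_j})(u_j),\qquad s=1/\sqrt2 .$$

Since $A_l(-s)=A_{2-l}(s)$,

$$\langle L_{s,\tau},L_{-s,\tau}\rangle=\sum_{l,l'=0}^2A_l(s)A_{l'}(s)\,\rho\{(l+l'-2-\sqrt2)\tau\}.$$

Here $A_0(s)=\frac{1-\sqrt2}4$, $A_1(s)=\frac12$ and $A_2(s)=\frac{1+\sqrt2}4$. The terms with $l+l'=0,1,2,3,4$ therefore have total coefficients

$$\tfrac{3-2\sqrt2}{16},\qquad\tfrac{1-\sqrt2}{4},\qquad\tfrac18,\qquad\tfrac{1+\sqrt2}{4},\qquad\tfrac{3+2\sqrt2}{16}.$$

By the definition of $D$, the inner product equals $R(K)-C(\tau)/4-D(\tau)$. By (4.5), $\|L_{\pm s,\tau}\|^2=R(K)-C(\tau)/4$. Consequently

$$\big\|\tfrac12(L_{s,\tau}+L_{-s,\tau})\big\|^2=R(K)-\tfrac14C(\tau)-\tfrac12D(\tau),\qquad\|L_{s,\tau}-L_{-s,\tau}\|^2=2D(\tau). \tag{4.7}$$

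The first identity and Fubini's theorem give the variance formula. ∎

**Proof of Proposition 1.** By (4.6) and (4.7), $C(\tau)$ and $2D(\tau)$ are squared norms of linear combinations of distinct translates of $K$ with nonzero coefficients. The Fourier transform of such a combination is the transform of $K$ times a nonzero exponential polynomial. The first factor is nonzero near the origin because $\int K=1$, and the second has only isolated zeros. So the combination has positive norm. ∎
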